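# Worst-Case Total Size in Supervision Localization of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor localization replaces the supervisor of a timed discrete-event system by a local controller for each prohibitible event and a local preemptor for each forcible event. We determine the worst-case total size of these automata, when each may observe any event but acts in closed loop only through its own. For supervisors with $n$ states, $m$ prohibitible or forcible events, and at most $b$ transitions beyond one per state, it is $\Theta(m+n\min\{m,b+1\})$. The upper bound holds for every plant and is attained in polynomial time. In particular, a chain can be localized with $O(n+m)$ states altogether. We also find the price of limited communication for timetables, which are chains in which every event directly follows a tick and marking is left to the plant. Suppose there are $T$ ticks and $N$ event occurrences, and each local automaton observes the clock, its own event and $d$ others. Then $T/(d+1)+3N/m+1$ states suffice on average, and on some timetables every local automaton needs almost $T/(d+1)$ states.

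## 1 Introduction

Supervisor localization, introduced by Cai and Wonham [2], distributes the control action of a monolithic supervisor among the agents of a plant. Zhang, Cai, Gan, Wang and Wonham [1] carried it over to the timed discrete-event systems (TDES) of Brandin and Wonham [3]. They construct one local controller per prohibitible event and one local preemptor per forcible event, and prove that these jointly reproduce the supervisor.

The method is useful when the local automata are small. In [1] this is left out of the problem statement and illustrated by a manufacturing cell with a chain-like supervisor. For an $n$-state supervisor with $m$ controlled events, the theory guarantees only $n$ states per automaton, or $O(mn)$ in total. This paper asks how far that guarantee can be improved, and whether the small automata of the case study are an accident.

Earlier work on size concerns particular instances or computational complexity. Supervisor reduction by covers is due to Vaz and Wonham [4]. Su and Wonham [5] proved minimal reduction NP-hard and gave an algorithm that estimates a lower bound for a given supervisor. Su [6] compared the reductions obtainable from control equivalent supervisors. The alphabets of local controllers are studied in [7], and timed localization under partial observation in [8]. In automata theory, Kupferman and Mosheiff [9] studied automata that are not intersections of smaller ones, and recognizing them is now known to be EXPSPACE-complete [10]. We know of no earlier nontrivial worst-case guarantee on the total size of a localization.

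Our main result is that the worst-case total is governed by the branching of the supervisor. If $b$ counts its transitions beyond one per state, the worst case is
$$\Theta\big(m+n\min\{m,b+1\}\big)$$
(Theorem 1). Here local automata may observe any event, and their authority is specified on closed-loop strings. Thus the average local automaton can always be given $O(1+n(b+1)/m)$ states, and for $b\ge m-1$ no saving beyond a constant factor can be guaranteed.

Two further results concern schedules. Supervisors shaped like that of the manufacturing cell have localizations of linear total size, whatever their length, if boundedly many controlled events share a time unit (Theorem 2). For timetables we give a trade-off between memory and communication whose leading constant is exact (Theorem 3).

The proofs borrow several ideas. Our routes are the $\mathsf X$-rankers of [11,12], and we count them by the familiar nearest-smaller-value argument. The string reduction in Section 4.2 adapts the one used for $\mathcal R$-trivial languages [13]. The block splitting there is the standard argument for the prefix version of the defect theorem [14]. The hard timetables use approximately min-wise independent permutations [15]. We prove all that is needed from these sources.

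Section 2 recalls the TDES model and Section 3 states the problem. Section 4 gives the construction and the main result. Section 5 treats schedules, and Section 6 concludes.

## 2 Preliminaries on Timed Discrete-Event Systems

A TDES $\mathbf G$ [3] is a finite automaton obtained from an activity graph whose events $\Sigma_{act}$ carry lower and upper time bounds. Its alphabet is $\Sigma=\Sigma_{act}\,\dot\cup\,\{tick\}$, and its closed and marked languages are $L(\mathbf G)$ and $L_m(\mathbf G)$. Events in $\Sigma_{hib}\subseteq\Sigma_{act}$ can be disabled, and events in $\Sigma_{for}\subseteq\Sigma_{act}$ can preempt $tick$. We call $\Gamma:=\Sigma_{hib}\cup\Sigma_{for}$ the set of *controlled events*.

A *supervisor* is a reachable deterministic automaton $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ with $L_m(\mathbf{SUP})\subseteq L_m(\mathbf G)$ and $L(\mathbf{SUP})=\overline{L_m(\mathbf{SUP})}$ that is *controllable*. This means that whenever $s\in L(\mathbf{SUP})$ and $s\sigma\in L(\mathbf G)\setminus L(\mathbf{SUP})$,
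$$\sigma\in\Sigma_{hib},\quad\text{or}\quad \sigma=tick\ \text{ and }\ s\alpha\in L(\mathbf{SUP})\text{ for some }\alpha\in\Sigma_{for}.\tag{1}$$
Every such automaton is the optimal nonblocking supervisor for the specification $L_m(\mathbf{SUP})$.

The upper bounds use nothing else about the plant. In our examples all plant states are marked and all upper time bounds are infinite, so $tick$ is always eligible. An event with bounds $(0,\infty)$ is eligible whenever the activity graph allows it.

One plant is used repeatedly. Let $\mathbf F_m$ consist of $m$ independent agents. Agent $i$ has one activity and one event $\alpha_i$, which is prohibitible and forcible and has bounds $(1,\infty)$. Thus $\alpha_i$ is eligible exactly when a tick has occurred since its previous occurrence, or since the start.

## 3 Formulation of the Localization Size Problem

A local automaton is deterministic and has an alphabet contained in $\Sigma$. We treat events outside its alphabet as selfloops. It *blocks* $\sigma$ after $s$ if $s\in L(\mathbf{SUP})$, $s\sigma\in L(\mathbf G)$, and it generates $s$ but not $s\sigma$.

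A *localization* consists of local controllers $\mathbf{LOC}^C_\beta$, $\beta\in\Sigma_{hib}$, and local preemptors $\mathbf{LOC}^P_\alpha$, $\alpha\in\Sigma_{for}$, with the following properties.

- **(C)** $\mathbf{LOC}^C_\beta$ blocks only $\beta$.
- **(P)** $\mathbf{LOC}^P_\alpha$ blocks only $tick$, and only after strings $s$ with $s\alpha\in L(\mathbf{SUP})$.
- **(E)** Their product $\mathbf{LOC}$ satisfies $L(\mathbf G)\cap L(\mathbf{LOC})=L(\mathbf{SUP})$ and $L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf{SUP})$.

This is the closed-loop form of the problem in [1]. There the conditions on local automata are worded for all strings, while we impose them on the strings that occur under control. Condition (P) also makes explicit that a preemptor does not disable, and that a disabled event cannot preempt.

The *size* of a localization is the sum of the numbers of states of its automata. The *branching* of $\mathbf{SUP}$ is
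$$\sum_{x\in X}\max\{\deg(x)-1,0\},$$
where $\deg(x)$ is the number of events defined at $x$. Chains and cycles have branching $0$.

*Localization Size Problem.* Determine $S(n,m,b)$, the maximum of the least size of a localization, over all plants with $|\Gamma|=m$ and all supervisors with at most $n$ states and branching at most $b$.

Controllers and preemptors can be constructed together. After $s\in L(\mathbf{SUP})$, an event $\sigma\in\Gamma$ has one of three *statuses*:

- *absent*, if $s\sigma\notin L(\mathbf{SUP})$;
- *forced*, if $s\sigma\in L(\mathbf{SUP})$ and $s\,tick\notin L(\mathbf{SUP})$;
- *optional*, otherwise.

A *detector* for $\sigma$ is a complete deterministic automaton over $\Sigma$ whose state after any $s\in L(\mathbf{SUP})$ determines the status of $\sigma$. One detector is the *copy*, obtained by completing $\mathbf{SUP}$ with selfloops.

**Lemma 1.** *Let $D_\sigma$ be a detector for each $\sigma\in\Gamma$. Suppose that one of them is the copy, or that $L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf G)$. Then there is a localization in which the (at most two) automata for $\sigma$ have the states of $D_\sigma$. Apart from $\sigma$ and $tick$, their alphabets contain only events that change some state of $D_\sigma$.*

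The routine proof is in the Appendix.

For illustration, take the chain $tick\,\alpha_1\,tick\,\alpha_2\cdots tick\,\alpha_m$. Detectors that count ticks use order $m^2$ states in total. But the detector for $\alpha_i$ can instead wait for $\alpha_{i-1}$, then for $tick$, then for $\alpha_i$, using four states. We must show that enough such shortcuts survive when events repeat and the supervisor has branches and cycles.

## 4 Procedure of Joint Localization

### 4.1 Routes along a String

Let $p:\{1,\dots,M\}\to\{0,\dots,M-1\}$ satisfy $p(j)<j$. A pair $i\to j$ is a *jump* if $p(j)\le i<j$. A *route* from $i$ is a sequence of jumps $i\to j_1\to\dots\to j_t$. It *visits* $j_1,\dots,j_t$ and has *length* $t$, which may be $0$.

**Lemma 2.** *There are pairwise disjoint sets $C_1,\dots,C_M\subseteq\{1,\dots,M\}$ such that, for every jump $i\to j$, some route from $i$ to $j-1$ has length at most $|C_j|+1$.*

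*Proof.* Put $l\in C_j$ if $j$ is the first position after $l$ with $p(j)<p(l)$. These sets are disjoint.

Let $i\to j$ be a jump. We may assume $i<j-1$. Set $l_1=j-1$. As long as $p(l_t)>i$, let $l_{t+1}$ be the largest $l<l_t$ with $p(l)<p(l_t)$. The position $l=p(l_t)$ qualifies. Hence $l_{t+1}\ge p(l_t)>i$, and $l_{t+1}\to l_t$ is a jump.

By induction on $t$, we have $p(l)\ge p(l_t)$ for $l_t\le l<j$. Since $p(j)\le i$, every $l_t$ with $p(l_t)>i$ therefore lies in $C_j$. The process stops at some $l_t>i$ with $p(l_t)\le i$, and $i\to l_t\to\dots\to l_1$ is the required route. $\square$

For a string $w=w_1\cdots w_M$, let $p(j)$ be the position of the previous occurrence of $w_j$, or $0$ if there is none. Then $i\to j$ is a jump exactly when $j$ is the first occurrence of $w_j$ after position $i$. One automaton state can perform this jump, by waiting for $w_j$. Routes can be *restricted*: if a route starts at $i$ and $i'\ge i$, then its visited positions beyond $i'$ form a route from $i'$.

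Write $w[j]=w_1\cdots w_j$, and let $|w|_\Delta$ count the occurrences in $w$ of events from $\Delta$.

**Lemma 3.** *For each event $\sigma$ there is a route $R_\sigma(w)$ from $0$ that visits every occurrence $j$ of $\sigma$, and also $j-1$ when $j>1$. For every $\Delta\subseteq\Sigma$, the lengths of these routes satisfy*
$$\sum_{\sigma\in\Delta}|R_\sigma(w)|\le |w|+2|w|_\Delta .$$

*Proof.* For each occurrence $j$ of $\sigma$, go from $p(j)$ to $j-1$ by Lemma 2, and then jump to $j$. This takes at most $|C_j|+2$ jumps. Concatenate these routes, and use the disjointness of the $C_j$. $\square$

### 4.2 Detectors for a Branching Supervisor

Let $\mathbf{SUP}$ have $n$ states, branching $b$, and $e\le n+b$ transitions. A state is a *junction* if it is initial, has degree other than one, or is entered by at least two transitions. A *segment* is a nonempty path between junctions with no junction in its interior. By reachability, the segments partition the transitions.

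At most $b$ states have degree two or more. At most $e-(n-1)\le b+1$ noninitial states are entered by two or more transitions. So at most $2b+2$ junctions have positive degree, and the number of segments is at most
$$B:=3b+2 .$$

Regard each segment as a string. Define the *weight* $W(\sigma)$ to be the sum of $|R_\sigma(w)|$ over all segments $w$. It is at least the number of $\sigma$-transitions. By Lemma 3,
$$\sum_{\sigma\in\Sigma}W(\sigma)\le 3e .\tag{2}$$

A detector cannot simply follow its routes, because finding out which segment is being executed may cost $n$ states. The next result shows that most events of small weight can do without this information.

**Proposition 1.** *Let $\Lambda\subseteq\Gamma$, and let $k\ge0$ be an integer with $W(\sigma)\le k$ for all $\sigma\in\Lambda$. Then every $\sigma\in\Lambda$, with at most $2B$ exceptions, has a detector with at most $W(\sigma)+6Bk+1$ states.*

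*Proof.* If no event of $\Lambda$ occurs in $\mathbf{SUP}$, one-state detectors suffice. Assume otherwise, so that $k\ge1$. A *$\Lambda$-position* of a string is a position carrying an event of $\Lambda$.

**(Step 1) Reducing strings.** For a string $s$, take its longest suffix free of $\Lambda$. Let $J(s)$ be the set of subsequences of that suffix of length at most $k$. Thus $J(\epsilon)=\{\epsilon\}$ and
$$J(s\gamma)=\begin{cases}\{\epsilon\},&\gamma\in\Lambda,\\ J(s)\cup\{v\gamma: v\in J(s),\ |v|<k\},&\gamma\notin\Lambda.\end{cases}$$
Call $\gamma$ *idle after* $s$ if $\gamma\notin\Lambda$ and $J(s\gamma)=J(s)$. Position $j$ of $s$ is *kept* if $s_j$ is not idle after $s[j-1]$. The *reduction* $\rho(s)$ is the subsequence of kept positions.

By induction $J(\rho(s))=J(s)$, so the same events are idle after $s$ and after $\rho(s)$. Also
$$\rho(ss')=\rho(s)\rho(s')\quad\text{if $s$ ends, or $s'$ begins, with an event of }\Lambda.\tag{3}$$

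Let $s_j\notin\Lambda$, and let $i$ be the last $\Lambda$-position before $j$, or $0$ if there is none. The routes from $i$ are the leftmost embeddings of subsequences into $s_{i+1}s_{i+2}\cdots$. Hence
$$j\text{ is kept}\iff\text{some route of length at most $k$ leads from $i$ to $j$.}\tag{4}$$
Call a route *short* if it has length at most $k$ and starts at $0$ or at a $\Lambda$-position. By (4) and restriction, a short route visits only kept positions.

Call a pair of strings $(v,vt\gamma)$ *clean* if the event $\gamma$ does not occur in $t$, and is not idle after $vt'$ for any prefix $t'$ of $t$, including $\epsilon$ and $t$. We claim that
$$\text{if $i\to j$ is a jump of a short route in $s$, then }(\rho(s[i]),\rho(s[j]))\text{ is clean.}\tag{5}$$
Indeed, $\gamma=s_j$ does not occur strictly between $i$ and $j$. So for $i\le l<j$, the string $s[l]\gamma$ has a short route to its last position. Thus $\gamma$ is not idle after $s[l]$, nor after $\rho(s[l])$. The strings $\rho(s[l])$ are exactly the strings $vt'$ in the definition, which proves (5).

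**(Step 2) Splitting segments into blocks.** We maintain a family of subpaths of segments, called *blocks*, which share no transitions. Each block begins and ends with an event of $\Lambda$, and every $\Lambda$-transition lies in a block. Initially, each segment that meets $\Lambda$ has one block, running from its first to its last $\Lambda$-position. Let $Y$ be the set of reductions of the blocks. Then $|Y|\le B$.

Suppose $y\in Y$ is a proper prefix of $y'\in Y$. Write $y'=yhy''$, where $h$ is free of $\Lambda$ and $y''$ begins with an event of $\Lambda$. Factor every block with reduction $y'$ as $u'gu''$, where $u'$ ends at its $|y|_\Lambda$-th $\Lambda$-position and $u''$ begins at the next one. By (3), $\rho(u')=y$ and $\rho(u'')=y''$. Replace each such block by $u'$ and $u''$.

In this operation $Y$ loses $y'$ and gains at most $y''$, while the number of blocks grows. So after at most $e$ operations, $|Y|\le B$ and no word of $Y$ is a proper prefix of another.

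**(Step 3) A common detector.** Consider the tree of prefixes of words of $Y$. Its root is $\epsilon$ and its leaves are the words of $Y$. Call a node a *fork* if it is the root or has at least two children. There are fewer than $2B$ leaves and nonroot forks together. The number of edges leaving forks is the same.

Turn the tree into an automaton $H$ by redirecting edges into leaves to the root and adding selfloops. At the root, all events outside $\Lambda$ are selflooped. At any other inner node $v$, the events idle after $v$ are selflooped. No selflooped event labels an outgoing edge of the same node, so $H$ is deterministic.

Let $\nu(s)$ be the state of $H$ after $s\in L(\mathbf{SUP})$. A run of $\mathbf{SUP}$ enters a block only at its beginning and leaves only at its end. By induction, $\nu(s)$ is therefore defined. It equals $\rho(u[l])$ if the run of $s$ stops after $l$ transitions of a block $u$ with $0<l<|u|$, and it is the root otherwise.

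The *exceptions* are the events of $\Lambda$ that label an edge leaving a fork. Fix any other $\sigma\in\Lambda$. No block begins with $\sigma$, so every $\sigma$-transition leaves an interior state of a segment. Thus $\sigma$ is never optional. We claim that for $s\in L(\mathbf{SUP})$,
$$s\sigma\in L(\mathbf{SUP})\iff\text{a $\sigma$-edge leaves }\nu(s).\tag{6}$$

The forward implication holds because $\sigma$ is never selflooped in $H$. Conversely, suppose a $\sigma$-edge leaves $\nu(s)$. Then $\nu(s)$ is not a fork. So $s$ stops after $l$ transitions of a block $u$, with $0<l<|u|$, and the first kept position $j>l$ of $u$ carries $\sigma$. The route $R_\sigma$ of the segment containing $u$ restricts to a short route in $u$, and it visits $j-1$. Hence $j-1$ is kept. This forces $j-1=l$, so $s\sigma\in L(\mathbf{SUP})$.

**(Step 4) Compressing the detector.** When a route in a block $u$ visits position $j$, say that it visits the node $\rho(u[j])$. Let $Z$ consist of the following nodes.

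1. The root and all children of forks.
2. For each leaf or nonroot fork $v$, the nodes visited by two short routes that together lead to $v$. To find them, write $v=\rho(u[j])$ with $u$ a block and $j$ kept. Let $i\le j$ be the last $\Lambda$-position of $u[j]$. The occurrences of the event $u_i$ in $u[i]$ form a route from $0$ to $i$, of length at most $W(u_i)\le k$. If $i<j$, then (4) gives a short route from $i$ to $j$.
3. For each $y\in Y$, the nodes visited by the restriction of $R_\sigma$ to one chosen block with reduction $y$.

The blocks chosen in item 3 are disjoint, so
$$|Z|\le 1+2B+4Bk+W(\sigma)\le W(\sigma)+6Bk+1 .$$
The set $Z$ contains all forks, all leaves, and both ends of every $\sigma$-edge.

Every nonroot $z\in Z$ forms a clean pair with some proper ancestor in $Z$. In item 1 this ancestor is the parent, and in items 2 and 3 it is given by (5). Let $z^-$ be the nearest proper ancestor of $z$ in $Z$. Then $(z^-,z)$ is clean as well.

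Define $D$ on the states $Z\setminus Y$, starting at the root. For each nonroot $z\in Z$, the last event of $z$ leads from $z^-$ to $z$, or to the root if $z$ is a leaf. All other events are selfloops. At a fork, these transitions are just the edges to its children. Any other state equals $z^-$ for exactly one $z$. So $D$ is deterministic.

After $s\in L(\mathbf{SUP})$, the state of $D$ is the nearest ancestor of $\nu(s)$ in $Z$, counting $\nu(s)$ itself. We check this by induction. If $D$ is at a fork, then $H$ is at the same fork and the two move alike. Otherwise $D$ is at $z^-$, and $H$ is on the path from $z^-$ to the parent of $z$. By cleanness, the last event of $z$ is neither selflooped by $H$ on this path nor the label of an earlier edge of it. So $D$ moves exactly when $H$ takes the edge into $z$.

Finally, suppose a $\sigma$-edge leaves $v$. Then $v$ and its only child lie in $Z$, so $D$ is at $v$ exactly when $H$ is. By (6), $D$ is a detector for $\sigma$. $\square$

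### 4.3 Main Result

**Theorem 1.** *Let $n\ge2$, $m\ge1$, $b\ge0$ and $q=\min\{m,b+1\}$. Then*
$$(n-2)q+2m\ \le\ S(n,m,b)\ \le\ 456\,nq+2m .$$
*Hence $S(n,m,b)=\Theta(m+nq)$. A localization within the upper bound can be computed in time polynomial in $n$ and $|\Sigma|$.*

The constant has not been optimized. The saving is necessarily a collective one: the example in the proof shows that even for a chain, a single local automaton may need $n-1$ states.

*Proof of Theorem 1. Upper bound.* The bound is increasing in $n$ and $b$, so assume that $\mathbf{SUP}$ has exactly $n$ states and branching $b$. By Lemma 1 it suffices to find detectors with at most $228nq+m$ states in total, one of them being the copy.

If $q=m$, use the copy for every event. So let $q=b+1$. If $b\ge n$, at most $e\le2b$ events occur in $\mathbf{SUP}$. Use the copy for those in $\Gamma$, and for at least one event in any case, and use one-state detectors for the rest. The total is at most $(2b+1)n+m$.

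Now let $b<n$. By (2), the weights sum to at most $6n$. List $\Gamma$ as $\sigma_1,\dots,\sigma_m$ in order of nonincreasing weight. For $r\ge1$ put $\Lambda_r=\{\sigma_j:j>2Br\}$, and let $k_r$ be the largest weight in $\Lambda_r$, or $0$ if $\Lambda_r$ is empty. If $\Lambda_r\ne\emptyset$, each of the $2B$ events just before it in the list has weight at least $k_r$. Hence
$$2B\sum_{r\ge1}k_r\le 6n .\tag{7}$$

Apply Proposition 1 to each nonempty $\Lambda_r$ with $k=k_r$. Assign $\sigma$ to the largest $r$ such that $\sigma$ lies in $\Lambda_r$ and is not an exception there, and give it the corresponding detector. Give every unassigned event the copy. In particular, $\sigma_1$ receives the copy.

An event assigned to $r$ either lies in $\Lambda_r\setminus\Lambda_{r+1}$ or is an exception for $\Lambda_{r+1}$. So at most $4B$ events are assigned to $r$. Likewise, an unassigned event lies outside $\Lambda_1$ or is an exception for $\Lambda_1$, so at most $4B$ are unassigned. By (7), the total number of states is at most
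$$4Bn+6n+m+\sum_{r\ge1}4B\cdot 6Bk_r\ \le\ 76Bn+6n+m\ \le\ 228(b+1)n+m .$$

The sets $J(s)$ need not be computed, since by (4) the kept positions can be found by shortest-path searches. All other steps are plainly polynomial.

*Lower bound.* Let the plant have two activities and events $\alpha_1,\dots,\alpha_m$, each leading from the first activity to the second. All events have bounds $(0,\infty)$ and are prohibitible and forcible. Let $\mathbf{SUP}$ generate and mark the prefix closure of
$$tick^{\,n-2}\{\alpha_1,\dots,\alpha_q\}\,tick^* .$$
It satisfies (1), and it has $n$ states and branching $q-1\le b$.

Let $i\le q$. The controller for $\alpha_i$ must block $\alpha_i$ after $tick^t$ for $t<n-2$, but not for $t=n-2$. If its states after $tick^t$ and $tick^{t'}$ were equal, with $t<t'\le n-2$, then $n-2-t'$ further ticks would give a contradiction. So each of these $q$ controllers has at least $n-1$ states. Each of the other $2m-q$ automata has at least one. $\square$

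**Remark 1 (preemptors alone).** The factor $b$ also arises from preemption. Let $P$ be a prime and $1\le c<P$. Take a plant with three activities that executes an event $\mu$ and then one of $\alpha_1,\dots,\alpha_c$. All events are prohibitible with bounds $(0,\infty)$, and the $\alpha_i$ are forcible.

Let the supervisor count ticks modulo $P$ and enable $\mu$ at residues $0,\dots,c$. After $\mu$ at residue $i\ge1$ it forces $\alpha_i$. After $\alpha_i$, or after $\mu$ at residue $0$, it allows only ticks. It has $n=P+c+1\le2P$ states and branching $c+1$.

A preemptor for $\alpha_i$ with fewer than $P$ states is eventually periodic on $tick^*$, with period coprime to $P$. So it reaches the same state at some times congruent to $i$ and to $0$. After $\mu$ it must block $tick$ in the first case and not in the second, which is impossible. Hence all $c$ preemptors need at least $n/2$ states.

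**Remark 2 (comparison with covers).** For each state of a detector for $\alpha$, collect the states of $\mathbf{SUP}$ reached together with it. The nonempty sets form a preemption cover in the sense of [1], because $\alpha$ has the same status throughout each set. So well-chosen preemption covers meet the upper bound.

The control covers of [1] need not meet it, because each of them must also respect marking. In $\mathbf F_m$, take the chain $tick\,\alpha_1\cdots\alpha_m\,tick^m$ with a final tick selfloop, and mark only its last state. If two of its last $m+1$ states shared a cell, further ticks would put a marked and an unmarked state in one cell, which [1] forbids here. So control covers use at least $m(m+1)$ cells in total, while Theorem 1 gives size $O(m)$.

## 5 Case Study: Production Schedules

### 5.1 Schedules with Concurrent Events

In the manufacturing cell of [1], the time of every event is fixed, and only the order within a time unit can vary. Longer schedules of this kind may have large branching, but Lemma 2 still applies to them.

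Call $\mathbf{SUP}$ *slotted with width $c\ge1$* if its states are divided into slots $X_1,\dots,X_T$ and a final state, as follows.

- Each slot has one entry state. The entry of $X_1$ is $x_0$.
- Tick transitions from $X_t$ go to the entry of $X_{t+1}$, or to the final state if $t=T$. Other transitions from $X_t$ stay in $X_t$. The final state has only a tick selfloop.
- Every state of $X_t$ lies on a path that starts at the entry and ends with its first tick. All such paths use the same set $\Sigma_t$ of events, and $|\Sigma_t\cap\Gamma|\le c$.

The supervisor of the manufacturing cell is slotted with width $2$.

**Theorem 2.** *Let $m\ge1$. A slotted supervisor with $n$ states and width $c$ has a localization of size at most $12cn+2m$. For every $c$ and all $n\ge 2^{c+1}+2$, some such supervisor for $\mathbf F_c$ requires size at least $cn/2$.*

*Proof.* For $\gamma\in\Sigma_t$, take the index of the last earlier slot that uses $\gamma$, or $0$ if there is none. Let $p(t)$ be the least of these indices. A jump $i\to t$ then means that some $\gamma\in\Sigma_t$ is used in no slot strictly between $i$ and $t$. An automaton gets from the end of slot $i$ to the end of slot $t$ by waiting for $\gamma$ and then, if $\gamma\neq tick$, for $tick$. This takes at most two states.

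To build a detector for $\sigma\in\Gamma$, consider in order the slots $j$ that use $\sigma$. Let $i$ be the previous such slot, or $0$. Then $i\to j$ is a jump. Follow the route of Lemma 2 from $i$ to $j-1$, and then a copy of $X_j$. Finish with one absorbing state, and complete with selfloops. Within the copied slots the state of $\mathbf{SUP}$ is known, and elsewhere $\sigma$ is absent.

The total number of states is at most
$$m+c\sum_{j=1}^T\big(2|C_j|+2+|X_j|\big)\le m+5cn .$$
Replace one detector by the copy and apply Lemma 1.

For the lower bound, put $\lambda=n-2^c-1\ge n/2$. Let the supervisor execute $tick^\lambda$, then each of $\alpha_1,\dots,\alpha_c$ once in any order, and then only ticks. It is slotted with width $c$ and has $n$ states. As in Theorem 1, each of the $c$ controllers is in different states after $tick,\dots,tick^\lambda$. $\square$

### 5.2 Memory versus Communication

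The savings above come from observing the events of other agents. We now determine how many such events must be observed.

A *timetable* is a string $w$ over $\Gamma\cup\{tick\}$ in which every event other than $tick$ is immediately preceded by $tick$. Let it contain $T$ ticks and $N$ other event occurrences. A *timetable supervisor* generates the prefix closure of $w\,tick^*$ and satisfies $L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf G)$. A local automaton for $\alpha$ *listens to* the events in its alphabet other than $\alpha$ and $tick$.

**Theorem 3.**

*(i) For every timetable supervisor and every $0\le d<m$, there is a localization in which each automaton listens to at most $d$ events and the automata for $\alpha$ have $n_\alpha$ states each, where*
$$\frac1m\sum_{\alpha\in\Gamma}n_\alpha\ \le\ \frac{T}{d+1}+\frac{3N}{m}+1 .$$

*(ii) For every $m\ge2$ and $0<\eta<1$, the plant $\mathbf F_m$ has a timetable supervisor with $T=O((m/\eta)^5)$ and $3N/m+1\le\eta T/m$ for which the following holds. In every localization, and for every $d$, each local preemptor or controller that listens to $d$ events has at least*
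$$(1-\eta)^2\,\frac{T}{d+1}$$
*states.*

On the timetable of (ii), the optimal average thus lies between $(1-\eta)^2$ and $1+\eta$ times $T/(d+1)$, for all $0\le d<m$ at once. The lower bound holds for each automaton separately, however it chooses the events to listen to.

*Proof.* (i) Fix $\Delta\subseteq\Gamma$ with $|\Delta|=d+1$. Let $w'$ be the projection of $w$ onto $\Delta\cup\{tick\}$. For $\alpha\in\Delta$, take one waiting state for each jump of $R_\alpha(w')$, and one final absorbing state.

The route visits every occurrence of $\alpha$ and the tick just before it, and these two events are adjacent in $w$ as well. So the automaton waits for $\alpha$ exactly when $\alpha$ is the next event of $w$. It is therefore a detector, and events outside $\Delta\cup\{tick\}$ do not change its state. By Lemma 3, these $d+1$ detectors have at most $T+3|w|_\Delta+d+1$ states in total.

Now choose $\Delta$ uniformly at random, and then $\alpha$ uniformly in $\Delta$. Then $\alpha$ is uniform in $\Gamma$, and the expected size of its detector is at most $T/(d+1)+3N/m+1$. Give each $\alpha$ its best set $\Delta$ and apply Lemma 1.

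(ii) Put $K=\lceil4m^2/\eta^2\rceil$ and $\lambda=\lceil m(K+1)/\eta\rceil$. There are orderings $\pi_1,\dots,\pi_K$ of $\Gamma$ such that, whenever $\alpha\in\Delta\subseteq\Gamma$,
$$\alpha\text{ is the first member of $\Delta$ in at least }(1-\eta)K/|\Delta|\text{ of them.}\tag{8}$$
This is shown in the Appendix.

The timetable $w$ consists of $K$ rounds. Round $r$ begins with $tick^\lambda$. It continues with the strings
$$tick\ \alpha\ tick^{\,r}\,\alpha,$$
one for each $\alpha\in\Gamma$, in the order $\pi_r$. The prefix closure of $w\,tick^*$ lies in $L(\mathbf F_m)$ and satisfies (1). We have $N=2mK$ and
$$K\lambda\le T\le K\lambda+mK(K+1)\le(1+\eta)K\lambda .\tag{9}$$
Hence $T=O((m/\eta)^5)$. Since $K\ge16$, also $3N/m+1=6K+1\le K(K+1)\le\eta T/m$.

Consider the preemptor or the controller for $\alpha$ in any localization. Let $\Delta$ consist of $\alpha$ and the $d$ events it listens to. Let $s$ be a prefix of $w$ that ends with $tick$. After $s$, both $\alpha$ and $tick$ are eligible in the plant. By (C), (P) and (E), the preemptor blocks $tick$ after $s$ exactly when $\alpha$ is next in $w$. The controller blocks $\alpha$ exactly when it is not. In either case,
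$$\text{the state after $s$ determines whether $\alpha$ is next in $w$.}\tag{10}$$

Call round $r$ *leading* if $\alpha$ is the first member of $\Delta$ in $\pi_r$. For a leading round $r$ and $1\le t\le\lambda$, let $s_{t,r}$ be the prefix of $w$ that stops just before the last $t$ ticks preceding the first $\alpha$ of that round. Projected onto $\Delta\cup\{tick\}$, the rest of $w$ begins with
$$tick^{\,t}\,\alpha\ tick^{\,r}\,\alpha .$$

Suppose that $s_{t,r}$ and $s_{t',r'}$ lead to the same state, where $(t,r)$ precedes $(t',r')$ lexicographically. Put $v=tick^t$ if $t<t'$, and $v=tick^t\alpha\,tick^r$ if $t=t'$. Extend each of the two prefixes along $w$ by the shortest string with projection $v$. Both extensions end with $tick$ and lead to the same state. The first is followed by $\alpha$ and the second is not, contrary to (10).

So all the prefixes $s_{t,r}$ lead to distinct states. By (8) and (9), their number is at least
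$$\frac{(1-\eta)K\lambda}{d+1}\ \ge\ (1-\eta)^2\,\frac{T}{d+1}.\qquad\square$$

## 6 Conclusions

The worst-case total size of a timed localization, in the closed-loop sense of Section 3, is $\Theta(m+n\min\{m,b+1\})$. Small local automata, as observed in [1], are therefore guaranteed on average when the branching is small compared with the number of controlled events. The same holds for slotted schedules of small width. For timetables, Theorem 3 gives the communication that this saving requires.

Two questions remain open. One is the best constant in Theorem 1. The other is whether Theorems 1 and 2 have a common generalization, in which branching due to concurrency is counted separately from branching due to choice.

## A Appendix

*Proof of Lemma 1.* Label each detector state with the status it determines. Use "absent" for states not reached by $L(\mathbf{SUP})$. Obtain $\mathbf{LOC}^C_\beta$ from $D_\beta$ by deleting $\beta$ at the absent states. Obtain $\mathbf{LOC}^P_\alpha$ from $D_\alpha$ by deleting $tick$ at the forced states. Events selflooped at every state may be dropped from the alphabets.

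No string of $L(\mathbf{SUP})$ uses a deleted transition. So $L(\mathbf{SUP})\subseteq L(\mathbf{LOC})$, and (C) and (P) hold.

Now let $s\in L(\mathbf{SUP})$ and $s\sigma\in L(\mathbf G)\setminus L(\mathbf{SUP})$. By (1) there are two cases. If $\sigma\in\Sigma_{hib}$, its controller blocks it. If $\sigma=tick$, some $\alpha\in\Sigma_{for}$ is forced, and its preemptor blocks $tick$. Induction on length gives $L(\mathbf G)\cap L(\mathbf{LOC})=L(\mathbf{SUP})$.

If all local states are marked, then $L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf G)\cap L(\mathbf{SUP})$. This proves (E) under the second hypothesis. Under the first, mark only $X_m$ in one automaton derived from the copy. Among the strings of $L(\mathbf{SUP})$, that automaton marks exactly those of $L_m(\mathbf{SUP})$, so (E) holds again. $\square$

*Proof of (8).* Choose the $K$ orderings independently and uniformly. For fixed $\alpha\in\Delta$, the number in which $\alpha$ comes first is binomial, with mean $K/|\Delta|\ge K/m$. By the Chernoff bound, it falls below $1-\eta$ times its mean with probability at most $\exp(-\eta^2K/(2m))\le\exp(-2m)$. There are at most $m2^m\le4^m<\exp(2m)$ pairs $(\alpha,\Delta)$. So some choice of orderings satisfies (8) for all of them. $\square$
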